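\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\S}[1]{{\mathcal{#1}}}

\begin{document}
\pagestyle{headings}
\title{Flip-Flop Sublinear Models for Unweighted Graphs\\
Only Edge Counts Have Small Class-Duals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Only Edge Counts Have Small Class-Duals}
\institute{}
\maketitle

\begin{abstract}
We show that a sublinear model on unweighted $n$-vertex graphs that has a
class-dual classifies almost every graph by its number of edges alone. This
holds for arbitrary weights, even if both weight graphs have
$\exp(n^{1/5-\delta})$ vertices. The proof also gives a zero-one law for graph
properties with short certificates.
\end{abstract}

\section{Introduction}

Our main result concerns unweighted graphs on $n$ vertices. We write $\mu$ for
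the law of the random graph $G(n,p)$. The \emph{order} of a sublinear function
is the number of vertices of its weight graph, padded to at least $n$. A
\emph{class-dual} is a sublinear function with the two class regions exchanged.
An \emph{edge threshold} is the set of all graphs with at least $\tau$ edges, or
of all graphs with at most $\tau$ edges, for some $\tau\in\R$.

\begin{theorem}\label{thm:main}
Let $p,\varepsilon\in(0,1)$ and $n\geq n_0(p,\varepsilon)$. Suppose that a
sublinear function $f$ of order $N_1$ has a class-dual of order $N_2$, and that
$d_t=\log N_t$ satisfy
\begin{equation}\label{eq:range}
(d_1d_2)^2(d_1+d_2)\leq n^{1-\varepsilon}.
\end{equation}
Then the positive class region of $f$ differs from an edge threshold on a set of
measure at most $\exp\left(-n^{1-\varepsilon}/(d_1d_2)\right)$.
\end{theorem}

Edge thresholds do have class-duals of order $n$. Up to the stated error, they
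are therefore the only models in this range for which the class labeling is
irrelevant. The range includes $N_1,N_2\leq\exp(n^{1/5-\delta})$, and also
polynomial $N_1$ with $N_2\leq\exp(n^{1/3-\delta})$, for every fixed $\delta>0$.
If both orders are polynomial, the error is $\exp(-n^{1-o(1)})$, which is best
possible by Example~\ref{ex:isolated}.

Theorem~\ref{thm:main} is a special case of a separation theorem. It requires
only that the two classes be disjoint, and it applies equally to other graph
matching classifiers, such as edit distance balls with arbitrary costs.

\begin{theorem}\label{thm:sep}
Let $p,\varepsilon\in(0,1)$ and $n\geq n_0(p,\varepsilon)$, and let
$d_1,d_2\geq1$ satisfy \eqref{eq:range}. Let $\S{P}_1,\S{P}_2$ be disjoint graph
properties such that $\S{P}_t$ is a union of at most $\exp(nd_t)$ halfspaces.
Then there is an edge threshold $\S{T}$ with
\[
\mu(\S{P}_1\setminus\S{T})+\mu(\S{P}_2\cap\S{T})
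\leq\exp\left(-n^{1-\varepsilon}/(d_1d_2)\right).
\]
\end{theorem}

\begin{corollary}\label{cor:01}
Let $p\in(0,1)$, $0<\varepsilon<1/5$ and $n\geq n_0(p,\varepsilon)$. Let $\S{P}$
be a graph property, not necessarily monotone. Suppose that every graph has a set
of at most $n^{6/5-\varepsilon}$ edges and non-edges that certifies whether it
belongs to $\S{P}$. Then $\mu(\S{P})$ or $1-\mu(\S{P})$ is at most
$\exp(-n^{3/5})$.
\end{corollary}

Theorem~\ref{thm:main} fails for class-duals of order $2^{n+o(n)}$, as
Example~\ref{ex:interval} shows. We do not know whether the exponent $1/3$ above
can be raised to $1$ in general. We reach the exponent $1$ for two large families
of models.

\begin{theorem}\label{thm:exp}
For every $p\in(0,1)$ there is a $c>0$ such that the following holds for large
$n$. Call $f(X)=W\cdot X+b$ nontrivial if both class regions have measure at
least $1/n$.
\begin{enumerate}
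\item If $W$ has at most $cn$ vertices before padding and $f$ is nontrivial, then
every class-dual of $f$ has order at least $\exp(cn/\log n)$.
\item Let $W$ have $n$ vertices and independent standard normal edge weights.
With probability tending to one, for every $b$ that makes $f$ nontrivial, every
class-dual of $f$ has order at least $\exp(cn)$.
\end{enumerate}
\end{theorem}

Our starting point is

\bigskip

\noindent
\cite{JainSupp} B. Jain. \emph{Flip-Flop Sublinear Models for Graphs.
Supplementary Material: Proof of Theorem 1}, 2014.

\bigskip

Its theorem says that almost no sublinear function on graphs with real attributes
has a class-dual. This motivates training with both labelings \cite{JainFF}.
Sublinear functions are described in \cite{JainSub}, where larger weight graphs
are suggested as a way to increase their power. For general groups they are known
as max filters \cite{Cahill}. With real attributes, the negative class region
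lifts to a convex set and the positive one in general does not. This obstruction
disappears for unweighted graphs, because every set of $0/1$ vectors is cut out
by a convex set. Indeed, with a suitable encoding every model has a class-dual of
some order (Section~2).

Describing subsets of the cube by few linear inequalities goes back to Jeroslow
\cite{Jeroslow}. The closest methods come from randomized query complexity of
monotone graph properties. There, Yao \cite{Yao}, Hajnal \cite{Hajnal}, and
Friedgut, Kahn and Wigderson \cite{FKW} reach a contradiction by packing a
positive and a negative certificate. Later bounds appear in \cite{OSSS}, and Sun
\cite{Sun} recently proved $\Omega(n^{3/2})$. Query lower bounds do not imply
Corollary~\ref{cor:01}, since the general conversion of certificates into a
decision tree squares their size.

We follow the packing strategy, but a given pair of certificates may be
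impossible to reconcile. For example, fix all pairs at $10\log_2n$ vertices in
each of two independent copies of $G(n,1/2)$. By a union bound, with high
probability the two certificates conflict under every relabeling. We therefore
choose the two graphs jointly. Three known ideas enter the proof: the critical
index of a halfspace \cite{Servedio}, the fact that conditioning a product measure
barely changes a typical block of coordinates \cite{Raz}, and the removal of
conflicts by transpositions \cite{SauerSpencer}.

Section~2 fixes notation and gives the two examples. Section~3 contains five
lemmas. The last two sections derive the theorems.

\section{Preliminaries}

Let $\S{E}$ be the set of the $m=\binom n2$ pairs from $[n]=\{1,\ldots,n\}$.
Graphs are represented by vectors $x\in\S{X}=\{0,1\}^{\S{E}}$, and $|x|$ is the
number of edges. The symmetric group $\S{G}$ of $[n]$ acts on $\R^{\S{E}}$ by
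relabeling. A \emph{graph property} is a $\S{G}$-invariant subset of $\S{X}$. A
\emph{halfspace} is a set $\{x\in\S{X}:w^Tx\geq\theta\}$. As $\S{X}$ is finite,
strict inequalities define the same sets. For $v\in\R^{\S{E}}$ and
$F\subseteq\S{E}$, we call $|v|(F)=\sum_{e\in F}|v_e|$ the \emph{$v$-mass} of
$F$. Logarithms are natural, $\one$ is the all-ones vector, and
$q=\min(p,1-p)$.

Fix three attribute vectors, one each for vertices, edges and non-edges. They
turn a graph $X$ into an $n\times n$ matrix $(\mathbf{a}_{ij})$ of vectors. A
weight graph $W$ of order $N\geq n$ is an $N\times N$ matrix $(\mathbf{w}_{kl})$
of vectors of the same dimension. Smaller matrices are padded with zeros. As in
\cite{JainSub}, a sublinear function is given by
\[
f(X)=W\cdot X+b,\qquad
W\cdot X=\max_\psi\sum_{i,j}\mathbf{w}_{\psi(i)\psi(j)}^T\mathbf{a}_{ij},
\]
where $\psi$ ranges over the injections $[n]\to[N]$. Its class regions are
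$\S{R}_+(f)=\{f\geq0\}$ and $\S{R}_-(f)=\{f<0\}$, regarded as subsets of $\S{X}$.
A class-dual $f'$ satisfies $\S{R}_+(f')=\S{R}_-(f)$. For fixed $\psi$ the sum is
affine in $x$. Hence
\begin{equation}\label{eq:cover}
\S{R}_+(f)\text{ is a graph property and a union of at most }N^n
\text{ halfspaces.}
\end{equation}
If $N=n$, the constant term does not depend on $\psi$, so that
\begin{equation}\label{eq:orbit}
\S{R}_+(f)=\Bigl\{x:\max_{\gamma\in\S{G}}\,(\gamma w)^Tx\geq\theta\Bigr\}
\end{equation}
for some $\theta$ and some $w\in\R^{\S{E}}$ that vanishes on all pairs meeting a
padded vertex. In part~2 of Theorem~\ref{thm:exp}, $f$ uses adjacency matrices,
so we may take $w$ to be the vector of edge weights. All other assertions of the
theorems hold for every encoding.

In the examples, edges have attribute $(1,0)$, non-edges $(0,1)$ and vertices
$(0,0)$. A weight graph is then a set of \emph{labels} with two arbitrary scores
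for each pair of labels, one for an edge and one for a non-edge. With scores in
$\{0,-1\}$ and $b=0$, a graph is accepted if and only if its vertices can receive
distinct labels that pass prescribed pairwise tests, much as in a proof labeling
scheme \cite{KKP}. For instance, use labels $(i,y)\in[n]\times\S{P}$. Test that
the names $i$ are distinct, that all vertices carry the same $y$, and that
adjacency agrees with $y$. This represents any nonempty property $\S{P}$ with
order at most $n2^m$.

\begin{example}\label{ex:isolated}
A star of order $n$ with edge scores $-1$ accepts the graphs with an isolated
vertex. It has a class-dual of order $n(n-1)$, whose labels consist of a name and
the name of a neighbor. Let $p=1/2$. An edge threshold of measure at least $1/4$
is at distance $1/4-o(1)$ from this model. By the central limit theorem, one of
smaller measure misses all graphs with $\bigl||x|-m/2\bigr|\leq n/10$. These
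graphs have probability $\Omega(1)$ even given that vertex $1$ is isolated. So the
model is at distance $\Omega(2^{-n})$ from every edge threshold.
\end{example}

\begin{example}\label{ex:interval}
Take two cliques of $n$ labels, with scores $x_e-1/2$ in the first, $1/2-x_e$ in
the second, and very negative scores between them. With $b=-n$, this model accepts
$x$ if and only if $\bigl||x|-m/2\bigr|\geq n$. For $p=1/2$ it is at distance
$\Omega(1)$ from every edge threshold. A class-dual of order at most $(m+1)2^n$
uses labels $(i,A,s)$. Here $i$ is a name, $A\subseteq[i-1]$ lists the earlier
neighbors, and $s$ counts the edges among the names up to $i$. We keep only labels
with $s=0$ if $i=1$, and with $|s-m/2|<n$ if $i=n$. Correctness of the labels can
then be tested pairwise.
\end{example}

We use Hoeffding's inequality \cite{Hoeffding} for hypergeometric variables and in
the form $\mu\{u^T(x-p\one)\geq s\}\leq\exp(-2s^2/\|u\|_2^2)$ for $s>0$. We also
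use two facts about relative entropy \cite{CoverThomas}. With respect to a product
measure, it is at least the sum of the relative entropies of the marginals on
disjoint blocks. By Pinsker's inequality, it is at least twice the squared total
variation distance.

For the proof of Theorem~\ref{thm:sep}, fix $p$ and $\varepsilon$, let $n$ be
large, and let $d_1,d_2\geq1$ satisfy \eqref{eq:range}. Asymptotic notation refers
to $n\to\infty$ and is uniform in everything except $p$ and $\varepsilon$. For
$t\in\{1,2\}$ write $t'=3-t$. Define the constants $C=\lceil60/\varepsilon\rceil$
and $\eta=q^{4C}/4$, and put
\[
\kappa=n^{\varepsilon/30},\quad K_t=\kappa^3nd_t,\quad
h=\lceil\kappa^9d_1d_2\rceil,\quad r=\kappa^7d_1d_2,\quad
L=\frac{n^{1-\varepsilon}}{d_1d_2}.
\]
Then $n^{(1-\varepsilon)/2}\leq L\leq n^{1-\varepsilon}$, and
\begin{equation}\label{eq:par}
\begin{aligned}
\frac{h^2}{n}\leq\frac{h^2K_t}{n^2}&=O(\kappa^{-9}),&\qquad
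\frac{hL}{n}&=O(\kappa^{-21}),\\
r=\frac{\kappa K_1K_2}{n^2}&\leq\frac{h}{\kappa^2},&
\frac{K_t}{h}&\leq\frac{n}{\kappa^6}.
\end{aligned}
\end{equation}

A graph is \emph{rich} if, for every set $I$ of at most $4C$ vertices, each of the
$2^{|I|}$ adjacency patterns towards $I$ occurs at $\eta n$ or more vertices
outside $I$. A \emph{witness of size $K$} is a triple $(x,S,v)$ consisting of a
rich graph $x$, a set $S\subseteq\S{E}$ with $|S|\leq K$, and a vector
$v\in\R^{\S{E}}$ with
\[
\one^Tv=0,\qquad\|v\|_1=1,\qquad\|v\|_\infty\leq1/n,\qquad|v|(S)\leq1/\kappa.
\]
A graph $z$ \emph{satisfies} the witness if $z=x$ on $S$ and $v^Tz\geq2/\kappa$.
Relabelings act on all three components.

\section{Auxiliary Results}

The first lemma is a standard exponential moment bound.

\begin{lemma}\label{lem:tail}
Let $\xi_1,\ldots,\xi_s\in[0,1]$ be adapted to a filtration $(\S{F}_i)$, and
suppose that always $\sum_i\E[\xi_i\mid\S{F}_{i-1}]\leq1/\kappa$. Then
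$\sum_i\xi_i\geq C$ with probability at most $3n^{-2}$.

In particular, this bound holds for the weight of a uniformly random $s$-subset of
a set of $a\geq2s$ elements, if their weights lie in $[0,1]$ and have sum $\Phi$
with $2s\Phi/a\leq1/\kappa$.
\end{lemma}

\begin{proof}
We have $\kappa^\xi\leq1+\kappa\xi$ on $[0,1]$. Hence the partial products of
$\kappa^{\xi_i}\exp(-\kappa\,\E[\xi_i\mid\S{F}_{i-1}])$ form a supermartingale,
and $\E\,\kappa^{\sum_i\xi_i}\leq3$. Apply Markov's inequality and
$\kappa^C\geq n^2$. For the second part, draw the elements one at a time. Each has
conditional expected weight at most $2\Phi/a$.
\qed
\end{proof}

Next we replace a halfspace by a witness and a condition on the number of edges.

\begin{lemma}\label{lem:witness}
Let $\S{P}$ be a union of at most $\exp(nd_t)$ halfspaces. Outside a set of
measure $\exp(-\Omega(n))$, every $x\in\S{P}$ satisfies
$\bigl||x|-pm\bigr|\leq m/\kappa$ and has a sign $s\in\{\pm1\}$ and a witness
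$(\tilde x,S,v)$ of size $K_t$ with the following properties.
\begin{enumerate}
\item The graphs $x$ and $\tilde x$ differ in at most one pair.
\item If $z$ satisfies the witness, $\bigl||z|-pm\bigr|\leq m/\kappa$ and
$s(|z|-|x|)\geq0$, then $z\in\S{P}$.
\end{enumerate}
If all normal vectors have fewer than $m/2$ nonzero entries, then $s=+1$ for all
these $x$.
\end{lemma}

\begin{proof}
By Hoeffding's inequality, outside a set of measure $\exp(-\Omega(n))$ the bound
on $|x|$ holds and every pattern towards at most $4C$ vertices occurs at least
$2\eta n$ times. Then every graph that differs from $x$ in at most one pair is
rich.

Consider one of the halfspaces, with normal vector $w$. Let $a$ be a median of the
entries of $w$, and write $w=a\one+u$. Put $s=+1$ if $a\geq0$ and $s=-1$
otherwise. This gives the last assertion, since in that case $a=0$. For all $x$
outside a set of measure $\exp(-2nd_t)$, we construct a witness such that every
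$z$ as in property~2 has $u^Tz\geq u^Tx$. Then
\[
w^T(z-x)=a(|z|-|x|)+u^T(z-x)\geq0,
\]
so $z$ lies in the halfspace whenever $x$ does. A union bound over the halfspaces
then proves the lemma.

Number the pairs so that $|u_1|\geq\cdots\geq|u_m|$. Put $T_j=\sum_{i>j}|u_i|$,
$\Lambda=\lceil\kappa^2nd_t\rceil$ and $k=\lfloor K_t\rfloor$.

\smallskip
\emph{Case 1: $T_j>\Lambda|u_{j+1}|$ for some $0\leq j\leq k$.}
Fix such a $j$. Let $S$ consist of the first $j$ pairs, and let $y$ arise from $u$
by setting the entries in $S$ to zero. Then $\|y\|_1=T_j$,
$\|y\|_\infty\leq T_j/\Lambda$ and $\|y\|_2^2\leq T_j^2/\Lambda$. Thus
\begin{equation}\label{eq:typical}
y^T(x-p\one)\leq T_j/\kappa
\end{equation}
outside a set of measure $\exp(-2\Lambda/\kappa^2)\leq\exp(-2nd_t)$. Let $\bar y$
be the mean entry of $y$, so that $|\bar y|\leq T_j/m$. Zero is a median of the
entries of $y$, which implies $\|y-\bar y\one\|_1\geq T_j$. Put
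\[
\tilde x=x,\qquad v=\frac{y-\bar y\one}{\|y-\bar y\one\|_1}.
\]
This is a witness, because $\|v\|_\infty\leq1/\Lambda+1/m\leq1/n$ and
$|v|(S)\leq K_t/m\leq1/\kappa$. For $z$ as in property~2,
\[
y^T(z-p\one)=\|y-\bar y\one\|_1\,v^Tz+\bar y\,(|z|-pm)\geq T_j/\kappa.
\]
Together with \eqref{eq:typical} and $z=x$ on $S$, this gives $u^Tz\geq u^Tx$.

\smallskip
\emph{Case 2: $T_j\leq\Lambda|u_{j+1}|$ for all $0\leq j\leq k$.}
Then $T_{j+1}\leq(1-1/\Lambda)T_j$ for these $j$. Since $k/\Lambda\geq\kappa/2$,
\[
T_k\leq\exp(1-k/\Lambda)\,T_\Lambda
\leq\exp(1-k/\Lambda)\,\Lambda|u_\Lambda|\leq|u_\Lambda|.
\]
Outside a set of measure $(1-q)^\Lambda\leq\exp(-2nd_t)$, there is an
$i\leq\Lambda$ such that flipping $x_i$ increases $u^Tx$ by $|u_i|$. Let $\tilde x$
be the result of this flip, and let $S$ consist of the first $k$ pairs. If
$z=\tilde x$ on $S$, then $u^Tz\geq u^Tx+|u_i|-T_k\geq u^Tx$. For $v$ take any
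vector with $\one^Tv=0$, $\|v\|_1=1$ and $\|v\|_\infty\leq2/m$.
\qed
\end{proof}

We now consider two witnesses $(x^t,S_t,v^t)$ of sizes $K_t$ on the same vertex
set. Let $\Gamma_t(i)$ be the set of neighbors of $i$ in $S_t$. Define
\begin{align*}
\alpha^t_e&=\frac{[e\in S_t]}{K_t}+|v^t_e|,&
\ell_t(i)&=\sum_{j\neq i}\alpha^t_{ij},\\
\phi_t(i)&=\min\Bigl(1,\frac{\kappa\,|\Gamma_t(i)|}{n}\Bigr),&
\Sigma_t(j)&=\sum_{i\in\Gamma_{t'}(j)}\phi_t(i),
\end{align*}
where a condition in brackets denotes its indicator. We call $\ell_t(i)$ the
\emph{load} of $i$. Note that
\begin{equation}\label{eq:sums}
\sum_i\ell_t(i)\leq4,\qquad|\Gamma_t(i)|\leq K_t\,\ell_t(i),\qquad
\sum_i\phi_t(i)\leq\frac{2\kappa K_t}{n}.
\end{equation}
Fix disjoint ordered sets $U_1,U_2$ of $h$ vertices each, and let
$R=[n]\setminus(U_1\cup U_2)$.

\begin{lemma}\label{lem:align}
For $t=1,2$ let $\S{A}_t\subseteq\S{X}$ have measure at least $\exp(-3L)$, and let
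a witness $(x,S,v)$ of size $K_t$ be given for each $x\in\S{A}_t$. Then we can
choose one witness from each family and relabel the two so that the following
holds for $t=1,2$.
\begin{enumerate}
\item[(a)] $\ell_t(i)\leq4/h$ for all $i\notin U_t$.
\item[(b)] $x^1=x^2$ on all pairs of $S_1\cap S_2$ inside $U_1\cup U_2$.
\item[(c)] At most $r$ pairs of $S_1\cap S_2$ meet $R$, and
$|v^t|(S_{t'})\leq1/\kappa$.
\item[(d)] $\|v^1+v^2\|_1\geq1/2$.
\item[(e)] $\Sigma_t(j)\leq3C$ for all $j\in R$.
\item[(f)] Let $I_1,I_2$ be sets of at most $4C$ vertices. Any pattern towards
$I_1$ in $x^1$ and any pattern towards $I_2$ in $x^2$ occur together at
$\eta^2n/2$ or more vertices of $R\setminus(I_1\cup I_2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Draw a graph from $\mu$ conditioned on $\S{A}_t$. Relabel its witness so that the
$h$ vertices of largest load occupy $U_t$ in order of decreasing load, breaking
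ties by a fixed rule. Place the other vertices uniformly at random. By
\eqref{eq:sums}, the $k$-th vertex of $U_t$ has load at most $4/k$, and (a) holds.
Moreover,
\begin{equation}\label{eq:exch}
\text{the law of witness $t$ is invariant under permutations of }
[n]\setminus U_t.
\end{equation}

Each permitted relabeling has probability $1/(n-h)!$, and $\mu$ is
$\S{G}$-invariant. So the law of $x^t$ has density at most $n^h\exp(3L)$ with
respect to $\mu$, and relative entropy at most $3L+h\log n$. Choose
$\lfloor n/h\rfloor-1$ disjoint $h$-subsets of $[n]\setminus U_t$, one of which is
$U_{t'}$. By \eqref{eq:exch}, the blocks of $x^t$ between $U_t$ and these sets are
identically distributed. Hence the block between $U_1$ and $U_2$ has relative
entropy at most
\[
\frac{3L+h\log n}{\lfloor n/h\rfloor-1}=o(1)
\]
with respect to the product measure. This holds for both values of $t$. By
Pinsker's inequality, we can couple the two witnesses so that $x^1=x^2$ on this
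block with probability $1-o(1)$.

After coupling, apply independent uniform permutations $\rho_1,\rho_2$ of $R$ to
the two witnesses. This changes neither their marginal laws nor the block. We show
that (d) has probability at least $1/3-o(1)$, and that (b), (c), (e) and (f) each
have probability $1-o(1)$.

\smallskip
\emph{Property (b).}
The coupling handles the pairs between $U_1$ and $U_2$. By \eqref{eq:exch}, the
expected number of pairs of $S_t$ inside $U_{t'}$ is $O(h^2K_t/n^2)=o(1)$.

\smallskip
\emph{Property (c).}
Let $Z$ be the sum of $\alpha^1_e\alpha^2_e$ over the pairs meeting $R$. Average
first over $\rho_1$. The pairs inside $R$ contribute at most $4/\binom{|R|}2$, and
those between a vertex $i\notin R$ and $R$ contribute at most
$\ell_1(i)\ell_2(i)/|R|$. If $i$ is the $k$-th vertex of $U_t$, then always
$\ell_t(i)\leq4/k$, while $\E\,\ell_{t'}(i)\leq4/(n-h)$ by \eqref{eq:exch}. Thus
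$\E Z=O(n^{-2}\log n)$, and $Z\leq\kappa/n^2$ with probability $1-o(1)$. In that
case at most $K_1K_2Z\leq r$ pairs of $S_1\cap S_2$ meet $R$, and \eqref{eq:par}
gives
\[
|v^t|(S_{t'})\leq K_{t'}Z+\binom{2h}{2}\|v^t\|_\infty\leq1/\kappa.
\]

\smallskip
\emph{Property (d).}
The $v^t$-mass of the pairs meeting $U_{t'}$ does not depend on $\rho_1,\rho_2$,
and has expectation $O(h/n)$ by \eqref{eq:exch}. With probability $1-o(1)$ it is
at most $1/\kappa$ for both $t$. Condition on such an outcome of everything except
$\rho_2$. Let $E_0$ be the set of pairs inside $R$, and $E_t$ the set of pairs
that meet $U_t$ but not $U_{t'}$. Then
\[
\|v^1+v^2\|_1\geq|v^1|(E_1)+|v^2|(E_2)-\frac2\kappa+|v^1+v^2|(E_0).
\]
The mean of $v^2$ over $\rho_2$ is constant on $E_0$. Jensen's inequality and
$\one^Tv^2=0$ give
\[
\E\,|v^1+v^2|(E_0)\geq|v^1|(E_0)-\Bigl|\sum_{e\in E_0}v^2_e\Bigr|
\geq|v^1|(E_0)-|v^2|(E_2)-\frac1\kappa.
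\]
Since $|v^1|(E_0\cup E_1)\geq1-1/\kappa$, the conditional expectation of
$\|v^1+v^2\|_1$ is at least $1-4/\kappa$. This norm never exceeds $2$, so it is at
least $1/2$ with probability at least $1/3-o(1)$.

\smallskip
\emph{Property (e).}
Fix $t$ and $j\in R$. By (a), $|\Gamma_{t'}(j)|\leq4K_{t'}/h=o(n)$. We split
$\Sigma_t(j)$ into the contributions of $R$, $U_t$ and $U_{t'}$.

For $R$, condition on everything except $\rho_{t'}$, and also on
$\rho_{t'}^{-1}(j)$. Then $\phi_t$ is fixed, and $\Gamma_{t'}(j)\cap R$ is a
uniform subset of $R\setminus\{j\}$ of given size. Lemma~\ref{lem:tail} applies,
because by \eqref{eq:sums} and \eqref{eq:par} its quantity $2s\Phi/a$ is
$O(\kappa K_1K_2/(hn^2))=O(\kappa^{-2})$.

For $U_t$, bound $\phi_t$ at its $k$-th vertex by the deterministic weight
$\min(1,4\kappa K_t/(kn))$, and give weight zero to all other vertices. These
weights have sum $O(\kappa K_t\log n/n)$. By \eqref{eq:exch}, given its size,
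$\Gamma_{t'}(j)\setminus U_{t'}$ is a uniform subset of
$[n]\setminus(U_{t'}\cup\{j\})$. Lemma~\ref{lem:tail} applies again, now with
$2s\Phi/a=O(\kappa^{-2}\log n)$.

By a union bound, with probability $1-o(1)$ these two contributions are below $C$
for all $j$ and $t$. The third is at most $\sum_{i\in U_{t'}}\phi_t(i)$. This sum
does not depend on $j$ and has expectation $O(\kappa hK_t/n^2)=o(1)$ by
\eqref{eq:exch}. So it too is below $C$ with probability $1-o(1)$.

\smallskip
\emph{Property (f).}
Condition on everything except $\rho_2$, and specify $I_2$ and its pattern before
$\rho_2$ is applied. By richness, the two patterns occur on sets
$A_1,A_2\subseteq R$ of size at least $\eta n-2h$. The variable
$|A_1\cap\rho_2A_2|$ is hypergeometric with mean at least $(\eta^2-o(1))n$. It is
below $\eta^2n/2$ with probability $\exp(-\Omega(n))$. There are only $n^{O(1)}$
choices of sets and patterns.
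\qed
\end{proof}

A \emph{conflict} is a pair in $S_1\cap S_2$ on which $x^1$ and $x^2$ differ. By
(b), every conflict has an endpoint in $R$, where both loads are small. We remove
the conflicts by moving such endpoints.

\begin{lemma}\label{lem:repair}
Suppose that two witnesses satisfy (a)--(f). Then the first can be relabeled so
that there is no conflict, $\|v^1+v^2\|_1\geq1/3$, and
$|v^t|(S_{t'})\leq2/\kappa$ for $t=1,2$.
\end{lemma}

\begin{proof}
By (b) and (c), some set $B\subseteq R$ with $|B|\leq r$ meets every conflict. We
process the vertices $j\in B$ in a fixed order. For each we choose a
\emph{partner} $k$ and apply the transposition $(j\;k)$ to the first witness. A
vertex is \emph{fresh} if it lies in $R\setminus B$ and has not yet been a partner.
All notation refers to the current labeling. Property (a) is preserved throughout.
We abort as soon as $\Sigma_t(j)>4C$ for some $t$ and some unprocessed $j\in B$.

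Suppose that it is the turn of $j$ and that we have not aborted. The sets
\[
I_t=\{i\in\Gamma_{t'}(j):\phi_t(i)=1\}
\]
have at most $4C$ elements. Call a fresh vertex
$k\notin\Gamma_1(j)\cup\Gamma_2(j)$ \emph{admissible} if, for $t=1,2$,
\begin{align}
x^t_{ik}&=x^{t'}_{ij}&&\text{for all }i\in I_t,\label{eq:adm1}\\
ik&\notin S_t&&\text{for all }i\in\Gamma_{t'}(j)\setminus I_t.\label{eq:adm2}
\end{align}
The earlier transpositions fix every fresh vertex. For fresh $k$, condition
\eqref{eq:adm1} therefore prescribes two patterns in the original labeling, and by
(f) at least $\eta^2n/2-2r$ fresh vertices satisfy it. Each $i$ in
\eqref{eq:adm2} excludes $|\Gamma_t(i)|=\phi_t(i)n/\kappa$ vertices, which makes at
most $8Cn/\kappa$ in total. Also $|\Gamma_1(j)\cup\Gamma_2(j)|=o(n)$. So at least
$\eta^2n/4$ vertices are admissible. We choose the partner uniformly among them.

After this step no conflict meets $j$ or $k$. To see this, let $i\notin\{j,k\}$
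and use the notation from before the transposition. A conflict at $ij$ requires
$ik\in S_1$, $i\in\Gamma_2(j)$ and $x^1_{ik}\neq x^2_{ij}$. This contradicts
\eqref{eq:adm1} or \eqref{eq:adm2} for $t=1$. A conflict at $ik$ requires
$ik\in S_2$, $i\in\Gamma_1(j)$ and $x^2_{ik}\neq x^1_{ij}$, which contradicts them
for $t=2$. The pair $jk$ is not in $S_2$. All other pairs are unchanged. Hence no
conflict remains at the end, unless we abort.

To bound the probability of aborting, fix $t$ and $j\in B$. When an earlier vertex
$l\in B$ is processed with partner $k$, the sum $\Sigma_t(j)$ changes by
\[
\bigl(\phi_t(l)-\phi_t(k)\bigr)
\bigl([k\in\Gamma_{t'}(j)]-[l\in\Gamma_{t'}(j)]\bigr).
\]
Let $\xi_l$ be the positive part of this change, with $\xi_l=0$ after an abort.
Then $\xi_l\leq1$ and $\xi_l\leq\phi_t(l)[k\in\Gamma_{t'}(j)]+\phi_t(k)$. Given the
past, its expectation is at most
\[
\frac{4}{\eta^2n}\Bigl(\phi_t(l)\,\frac{4K_{t'}}{h}+\frac{2\kappa K_t}{n}\Bigr).
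\]
As $l$ has not been moved before, $\phi_t(l)$ still has its initial value. By
\eqref{eq:sums} and \eqref{eq:par}, these bounds add up to
\[
O\Bigl(\frac{\kappa K_1K_2}{hn^2}+\frac{r\kappa K_t}{n^2}\Bigr)=O(\kappa^{-2}).
\]
By Lemma~\ref{lem:tail} and (e), we abort with probability at most $6rn^{-2}<1$.

Take a run that does not abort. It permutes a set of at most $2r$ vertices of $R$.
By (a), the pairs meeting this set have $v^t$-mass at most $8r/h\leq8/\kappa^2$,
both before and after the run. Nothing else changes. The remaining assertions now
follow from (c) and (d).
\qed
\end{proof}

\begin{lemma}\label{lem:complete}
Suppose that two witnesses satisfy the conclusion of Lemma~\ref{lem:repair}, and
let $M$ be an integer with $|M-pm|\leq m/\kappa$. Then some graph with exactly $M$
edges satisfies both witnesses.
\end{lemma}

\begin{proof}
For $\lambda\in[0,1]$, the triangle inequality gives
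\[
\|\lambda v^1+(1-\lambda)v^2\|_1
\geq\max\bigl(|2\lambda-1|,\;\tfrac16-|2\lambda-1|\bigr)\geq\tfrac1{12}.
\]
By the minimax theorem, some $g\in[-1,1]^{\S{E}}$ has $g^Tv^t\geq1/12$ for both
$t$. Let $\bar g$ be its mean entry, and put
\[
z=p\one+\frac q4\,(g-\bar g\one).
\]
The entries of $z$ lie in $[q/2,1-q/2]$ and have sum $pm$, and $z^Tv^t\geq q/48$.

Overwrite $z$ by $x^t$ on $S_t$ for both $t$. This is possible because there is no
conflict. The set $S=S_1\cup S_2$ has $o(m)$ elements and $v^t$-mass at most
$3/\kappa$. Now add a common number of size $o(1)$ to all entries outside $S$, so
that the sum of all entries becomes $M$. The result lies in $[0,1]^{\S{E}}$ and
satisfies $z^Tv^t\geq q/48-o(1)$.

Consider the polytope of all points of $[0,1]^{\S{E}}$ that agree with $z$ on $S$
and have the same inner products with $\one$, $v^1$ and $v^2$. A vertex of this
polytope has at most three fractional entries, and their sum is an integer. Round
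them so that the sum is preserved. This changes the inner product with $v^t$ by at
most $3/n$, so it still exceeds $2/\kappa$.
\qed
\end{proof}

\section*{Proof of Theorems 1 and 2}

By \eqref{eq:cover}, Theorem~\ref{thm:main} is the case $\S{P}_1=\S{R}_+(f)$,
$\S{P}_2=\S{R}_-(f)$ of Theorem~\ref{thm:sep}. We prove the latter.

Apply Lemma~\ref{lem:witness} to $\S{P}_1$ and $\S{P}_2$. Call the graphs outside
the exceptional sets \emph{typical}, and fix a sign and a witness for each of them.
A pair $(s,M)$ is \emph{$t$-heavy} if the typical graphs of $\S{P}_t$ with sign $s$
and with $M$ edges have measure at least $\exp(-2L)$. We claim that every $1$-heavy
pair $(s_1,M_1)$ and every $2$-heavy pair $(s_2,M_2)$ satisfy
\begin{equation}\label{eq:claim}
s_1=-s_2\qquad\text{and}\qquad s_1M_1>s_1M_2.
\end{equation}

Suppose not. Then some $M\in\{M_1,M_2\}$ has $s_t(M-M_t)\geq0$ for both $t$.
Indeed, if $s_1=s_2$ we maximize $s_1M$, and otherwise we take $M=M_2$. Let
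$\S{A}_t$ consist of the graphs $\tilde x$ that come from typical $x\in\S{P}_t$
with sign $s_t$ and with $M_t$ edges. The map $x\mapsto\tilde x$ is at most
$(m+1)$-to-one, and $\mu(\tilde x)\geq q\mu(x)$. Therefore
\[
\mu(\S{A}_t)\geq\frac{q\exp(-2L)}{m+1}\geq\exp(-3L).
\]
Equip each member of $\S{A}_t$ with the witness of one such preimage.
Lemmas~\ref{lem:align}, \ref{lem:repair} and \ref{lem:complete} yield a graph $z$
with $M$ edges that satisfies a relabeled witness from each family. By
Lemma~\ref{lem:witness} and the invariance of the two properties, $z$ lies in
$\S{P}_1\cap\S{P}_2$. This contradiction proves \eqref{eq:claim}.

If there is no $1$-heavy pair, let $\S{T}=\emptyset$. Otherwise, if there is no
$2$-heavy pair, let $\S{T}=\S{X}$. In the remaining case, all $1$-heavy pairs have
the same sign $s$ by \eqref{eq:claim}. Let $\tau$ be the least value of $sM_1$
among them, and put $\S{T}=\{x:s|x|\geq\tau\}$.

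In each case, a typical graph in $\S{P}_1\setminus\S{T}$ or in $\S{P}_2\cap\S{T}$
belongs to a pair that is not heavy for its property. There are at most $2(m+1)$
pairs for each property. Hence
\[
\mu(\S{P}_1\setminus\S{T})+\mu(\S{P}_2\cap\S{T})
\leq\exp(-\Omega(n))+4(m+1)\exp(-2L)\leq\exp(-L).
\]
This proves both theorems.
\qed

\bigskip

For Corollary~\ref{cor:01}, put $k=n^{6/5-\varepsilon}$. Both $\S{P}$ and its
complement are unions of subcubes that fix at most $k$ pairs. There are at most
$(2m+1)^k\leq\exp(2k\log n)$ such subcubes. Each is a halfspace whose normal vector
has at most $k<m/2$ nonzero entries. The proof above applies with
$d_1=d_2=n^{1/5-\varepsilon/2}$, which gives $L=n^{3/5}$. All signs are $+1$ by
Lemma~\ref{lem:witness}. So by \eqref{eq:claim} one of the two properties has no
heavy pair, and its measure is at most $\exp(-L)$.
\qed

\section*{Proof of Theorem 3}

Write $\S{R}_+(f)$ as in \eqref{eq:orbit}, and let $c$ be sufficiently small in
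terms of $q$. Put $\lambda=c/\log n$ in part~1 and $\lambda=c$ in part~2. Suppose
that $f$ is nontrivial and has a class-dual of order below $\exp(\lambda n)$. By
\eqref{eq:cover}, some halfspace
$\S{H}=\{x:u^Tx\geq\theta'\}\subseteq\S{R}_-(f)$ has measure at least
$n^{-1}\exp(-\lambda n^2)\geq\exp(-2\lambda n^2)$. Let $\beta$ be the mean of $\mu$
conditioned on $\S{H}$. The two facts on relative entropy, applied to single pairs,
give the second inequality in
\begin{equation}\label{eq:beta}
u^T\beta\geq\theta',\qquad\|\beta-p\one\|_2^2\leq\lambda n^2.
\end{equation}
In both parts we reach a contradiction by constructing a graph in
$\S{H}\cap\S{R}_+(f)$.

\medskip
\noindent\emph{Part 1.}
Let $V$ be the vertex set of $W$ before padding, and put
$D=\lceil10q^{-2}\log n\rceil$. List the pairs $e_1,e_2,\ldots$ in the support of
$w$ by decreasing $|w_e|$. Add each in turn to a set $S$, unless some vertex set
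$T$ would then span more than $D|T|$ pairs of $S$. Let $F$ be the set of rejected
pairs.

Call $T$ \emph{tight} if it spans exactly $D|T|$ pairs of the current set $S$.
Tight sets remain tight. Unions of tight sets are tight, because the number of
spanned pairs is supermodular. Let $T_k$ be the largest tight set after step $k$,
and let $Q_k$ consist of the pairs among $e_1,\ldots,e_k$ inside $T_k$. Then
$|Q_k|\geq D|T_k|$, and $Q_k$ contains $F\cap\{e_1,\ldots,e_k\}$.

Put $z^*_e=[w_e>0]$. If $T_k\neq\emptyset$, the probability that some relabeling of
a random graph differs from $z^*$ on fewer than $q|Q_k|/2$ pairs of $Q_k$ is at
most $n^{|T_k|}\exp(-q^2|Q_k|/2)\leq n^{-4}$. Since $f$ is nontrivial, there is an
$x$ with $w^Tx\geq\theta$ that differs from $z^*$ on at least $q|Q_k|/2$ pairs of
$Q_k$ for every $k$. Summation by parts gives
\begin{equation}\label{eq:slack}
w^Tz^*-\theta\geq\sum_e|w_e|\,[x_e\neq z^*_e]\geq\frac q2\,|w|(F).
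\end{equation}

Let $J=\{e:|\beta_e-p|>q/2\}$ and $z'_e=[u_e>0]$. By \eqref{eq:beta}, we have
$|J|\leq4cn^2/(q^2\log n)$ and
\begin{equation}\label{eq:slack2}
u^Tz'-\theta'\geq u^T(z'-\beta)\geq\frac q2\,|u|(\S{E}\setminus J).
\end{equation}
At least $n/2$ vertices have degree at most $4|J|/n\leq n/(16D)$ in $J$. Order $V$
so that each vertex has at most $2D$ earlier neighbors in $S$. Map the vertices of
$V$ in this order to unused vertices of such low degree. Choose each image
uniformly among those not joined in $J$ to the image of an earlier neighbor. There
are always at least $n/2-cn-n/8\geq n/4$ choices.

No pair of $S$ is mapped into $J$, and a given pair is mapped to a given pair with
probability at most $32/n^2$. So the pairs of $F$ mapped into $J$ have expected
$w$-mass $o(1)\,|w|(F)$. The pairs outside $J$ that lie inside the image of $V$
have expected $u$-mass at most $16c^2|u|(\S{E}\setminus J)$. By Markov's
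inequality, for some outcome these two masses are at most the right-hand sides of
\eqref{eq:slack} and \eqref{eq:slack2}, respectively.

Let $z$ agree with the image of $z^*$ on the pairs outside $J$ that lie inside the
image of $V$, and with $z'$ on all other pairs. Then $z\in\S{R}_+(f)$ by
\eqref{eq:slack}, and $z\in\S{H}$ by \eqref{eq:slack2}.

\medskip
\noindent\emph{Part 2.}
Let $g$ be $+1$ on the $\lfloor m/2\rfloor$ largest entries of $w$, $-1$ on the
$\lfloor m/2\rfloor$ smallest, and $0$ otherwise. By the law of large numbers, with
probability tending to one we have $\|w\|_2\leq n$ and $w^Tg\geq n^2/3$. Fix such a
$w$. Since $\mu(\S{R}_+(f))\geq1/n$, Hoeffding's inequality and a union bound over
$\S{G}$ give
\[
\theta-p\,\one^Tw\leq O\bigl(n^{3/2}\sqrt{\log n}\bigr).
\]
For $\gamma\in\S{G}$ define $z^\gamma\in[0,1]^{\S{E}}$ by
\[
z^\gamma_e=\beta_e+\min(\beta_e,1-\beta_e)\,(\gamma g)_e.
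\]
We have $|\min(\beta_e,1-\beta_e)-q|\leq|\beta_e-p|$. For $\sqrt c\leq q/12$, the
Cauchy--Schwarz inequality and \eqref{eq:beta} therefore give
\[
(\gamma w)^T(z^\gamma-p\one)\geq q\,w^Tg-2\|w\|_2\|\beta-p\one\|_2\geq qn^2/6
\]
for every $\gamma$.

The group $\S{G}$ is transitive on $\S{E}$, and $\one^Tg=0$. So the average of the
vectors $z^\gamma$ is $\beta$, and one of them has $u^Tz^\gamma\geq\theta'$. As in
Lemma~\ref{lem:complete}, some point of $[0,1]^{\S{E}}$ with at most two fractional
entries has the same inner products with $u$ and $\gamma w$. Round these entries
without decreasing the inner product with $u$. The resulting graph lies in $\S{H}$.
Its inner product with $\gamma w$ is at least $p\,\one^Tw+qn^2/6-2n\geq\theta$, so
it also lies in $\S{R}_+(f)$.
\qed

\end{document}
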